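# When End-to-End Temporal-Difference Learning Selects the True Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An end-to-end model-based learner computes values by solving the Bellman equation of a latent model, and is trained only on those values. When the latent rewards are free, every latent transition matrix can fit the values exactly. We show that the training dynamics can nevertheless select the true one. We study policy evaluation with linear features and several reward tasks, under gradient flow from zero.

Our main theorem concerns an unnormalized latent transition matrix, trained by temporal-difference (TD) learning with an averaged target network that starts after a delay. Suppose the rewards span the feature space with a large smallest singular value $s$, and the features are one-hot or the data are stationary. Then the latent Bellman equation converges, up to relative error $O(s^{-2})$, to the least-squares Bellman equation of the data, multiplied by a matrix that does not depend on the transitions. With one-hot features and single-goal tasks this matrix is diagonal, so the learner finds the maximum-likelihood chain up to holding times.

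With uniform state weights and large isotropic rewards, tabular $\lambda$-return targets recover the true chain exactly when $\lambda=0$ or the chain is symmetric. Finally, for the softmax parameterization of Gehring et al., we prove convergence and recovery for TD without a target network. This last result assumes a vertex-transitive chain, uniform weights, large goal rewards and an internal discount of at least $1-1/s$.

## 1 Introduction

Value iteration networks [2] and MuZero [3] contain components called models, although nothing trains those components to predict the next state. Whether they come to describe the environment is a basic question about such methods. The usual expectation is that they need not. Many models induce the same values [4], and models learned by differentiating through a planner can predict transitions worse than random ones [5].

Gehring et al. [1] isolated the simplest setting in which the question arises. They write linear value weights as the values of a latent Markov reward chain, prove that gradient flow finds the optimal weights, and leave TD learning open. In their setting the ambiguity is complete: for any latent transitions, some latent rewards give exactly the right values. Adding tasks does not help, because each task brings its own free rewards. Anything the latent transitions learn must therefore come from the path taken by the optimizer.

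Earlier results do not determine where this path ends. Batch TD computes the *values* of the maximum-likelihood or least-squares model [9, 10, 11], but does not produce the model. Letcher et al. [8] recover transitions from the values of many tasks by a separate regression that takes the true rewards as input. For linear equilibrium models with fixed targets, Kawaguchi [7] and Dandapanthula and Ramdas [6] prove convergence to a global minimum. The latter work is technically closest to ours, and we use its conservation law. It does not treat bootstrapping or relate the learned matrix to an environment. In a similar spirit to our comparison of targets, [12, 13] study the *features* that TD and Monte Carlo learning extract from many tasks.

We identify the learned model, for gradient flow from zero and large rewards. We begin with an unnormalized latent matrix, spanning rewards and a delayed target network. The latent rewards first move to a whitened copy of the initial target and then almost stop, after which the latent transitions absorb every change in the values. The initial TD target is the reward itself. The latent transitions are thereby forced to become the true ones, up to a factor that is diagonal for tabular goal tasks. This holds for every finite chain, without reversibility or mixing assumptions.

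We then compute the model selected by every $\lambda$-return, for uniform weights and isotropic rewards. Monte Carlo targets give the same values but always a symmetric model. We next prove recovery for the exact architecture of [1] on vertex-transitive chains. We close with two environments that have identical values and opposite dynamics, and which the learner tells apart.

## 2 Framework

We evaluate a fixed policy on $d$ tasks with discount $\gamma\in[0,1)$. The data are a distribution over triples $(x,\mathbf r,x')$, consisting of a state, a reward vector $\mathbf r\in\mathbb R^d$ and a next state. This may be the empirical distribution of a finite batch. We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

### 2.1 Linear values and bootstrapped targets

Given features $\phi(x)\in\mathbb R^k$, the value estimates are $\Theta^\top\phi(x)$ with $\Theta\in\mathbb R^{k\times d}$. Assume $\Sigma=\mathbb E[\phi(x)\phi(x)^\top]$ is positive definite. The least-squares model of the data is

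$$R=\Sigma^{-1}\mathbb E[\phi(x)\mathbf r^\top],\qquad P=\Sigma^{-1}\mathbb E[\phi(x)\phi(x')^\top].$$

For one-hot features, $P$ is the maximum-likelihood transition matrix of a batch, or the true transition matrix of a population. Put $M=I-\gamma P$. The TD solution is $\Theta^*=M^{-1}R$.

For target weights $\bar\Theta$, the loss $\frac12\mathbb E\|\Theta^\top\phi(x)-\mathbf r-\gamma\bar\Theta^\top\phi(x')\|^2$ has gradient $\Sigma E$ in $\Theta$, where

$$E=\Theta-Y,\qquad Y=R+\gamma P\bar\Theta. \tag{1}$$

We use an averaged target network [16] with delay $T>0$ and rate $\tau>0$:

$$\bar\Theta_t=0\quad(t\le T),\qquad \dot{\bar\Theta}_t=\tau(\Theta_t-\bar\Theta_t)\quad(t>T). \tag{2}$$

### 2.2 Latent models

The tasks share a latent transition parameter $F\in\mathbb R^{k\times k}$. Each task has its own column of latent rewards in $W\in\mathbb R^{k\times d}$. The weights solve the latent Bellman equation $A\Theta=W$. We consider two choices of $A$.

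- **Unnormalized:** $A=I-F$. This is a linear expectation model [10, 11]. It suits general features, for which $P$ need not be stochastic.
- **Softmax:** $A=I-\eta\,\sigma(F)$, with a row-wise softmax $\sigma$ and an internal discount $\eta<1$. This is the parameterization of [1].

In both cases, every admissible $A$ gives the exact TD solution with $W=A\Theta^*$. We always start from $F_0=0$ and $W_0=0$. We use the unnormalized model until Section 3.3.

### 2.3 Differentiating through the planner

Since $d\Theta=A^{-1}(dW-dA\,\Theta)$, gradient flow on the unnormalized model is

$$\dot W=-A^{-\top}\Sigma E,\qquad \dot A=-\dot W\Theta^\top. \tag{3}$$

No term of the loss compares $W$ with $R$, or $F$ with $P$.

## 3 Dynamics of the latent model

We first describe the flow and its limit for a fixed target. All proofs are in the appendix.

**Theorem 1.** *Along (3), for any target path, $AA^\top+WW^\top=I$ and*

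$$\dot\Theta=-(I+\Theta\Theta^\top)\,\Sigma E\,(I+\Theta^\top\Theta). \tag{4}$$

*If the target $Y$ is constant and has rank $k$, then $(A,W)\to(G,GY)$. The matrix $G=G(\Sigma,YY^\top)$ depends only on the arguments shown, and $G^\top G=(I+YY^\top)^{-1}$. If $\Sigma$ commutes with $YY^\top$, then $G=(I+YY^\top)^{-1/2}$.*

The conservation law and convergence for a fixed target are due to [6]. Equation (4) and the commuting case follow by methods familiar from deep linear networks [14, 15].

The conservation law determines $A^\top A$ from the current values. It leaves an orthogonal factor undetermined, and that factor depends on the history of training. Our task is to find it.

### 3.1 The model selected by TD learning

**Assumption 1.** *The matrix $R$ has rank $k$, and $\|P^j\|\le\Lambda$ for all $j\ge0$.*

We use the notation

$$s=\sigma_{\min}(R),\quad \chi=\frac{\|R\|_F}{s},\quad \mu=\lambda_{\min}(\Sigma),\quad \kappa=\frac{\lambda_{\max}(\Sigma)}{\mu},\quad H=\frac{2\Lambda}{1-\gamma},\quad \ell=\log(4\sqrt\kappa\,\chi H^2).$$

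For one-hot features, $\Lambda=\sqrt k$ works under any state weighting. For arbitrary features, $\Lambda=\sqrt\kappa$ works when $x$ and $x'$ have the same distribution, because Cauchy–Schwarz gives $\|\Sigma^{1/2}P\Sigma^{-1/2}\|\le1$.

**Theorem 2.** *Suppose Assumption 1 holds, and that*

$$s\ge1,\qquad \mu s^4\ge64\sqrt\kappa\,\tau\chi H^7,\qquad T\ge\ell/\mu.$$

*Then the flow (1)–(3) exists for all time and converges, with $\Theta_\infty=\Theta^*$. Moreover,*

$$A_\infty=(I+\Delta)\,G\,(I-\gamma P),\qquad W_\infty=(I+\Delta)\,G\,R,\qquad \|\Delta\|_F\le\varepsilon:=\frac{13\sqrt\kappa\,\chi H^4}{s^2},$$

*where $G=G(\Sigma,RR^\top)$ does not depend on $P$ or $\gamma$.*

*If $\Sigma$ commutes with $RR^\top$, then $G=(I+RR^\top)^{-1/2}$, and the delay $T\ge2/(\mu s)+16\ell/(\mu s^4)$ also suffices.*

The latent Bellman equation is thus the true one, multiplied through by a matrix that contains no information about the transitions. In the commuting case, any fixed positive delay and any fixed averaging rate work once $s$ is large.

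The mechanism is visible in (3). When all singular values of $\Theta$ are of order $s$, the matrix $W$ moves $s$ times more slowly than $A$. The conservation law makes $A$ itself of order $1/s$. So $A$ can change completely while $W$ changes by only $O(s^{-2})$.

For goal tasks, $G$ only rescales rows. Let $\tilde A$ be $A_\infty$ with each row rescaled to sum to $1-\gamma$, and put $\hat P=(I-\tilde A)/\gamma$.

**Corollary 1.** *Take one-hot features, $\gamma>0$ and any batch in which every state occurs. Suppose each task rewards a single state, and each state is rewarded by some task. Then $G$ is positive diagonal. If the conditions of Theorem 2 hold and $\sqrt k\,\chi\varepsilon\le1/2$, the maximum-likelihood transition matrix $P$ satisfies*

$$\max_i\sum_j|\hat P_{ij}-P_{ij}|\le 8\sqrt k\,\chi\varepsilon/\gamma.$$

Apart from $\Delta$, the learned matrix here is $F_\infty=(I-G)+\gamma GP$. It describes a process that waits in state $i$ with probability $1-G_{ii}$, and otherwise takes one discounted step of $P$. The parameterization did not require $F$ to be nonnegative or substochastic.

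If the states are state–action pairs, summing $\hat P$ over the next action estimates the transition kernel of the MDP. Evaluating one exploratory policy then yields a model that can be used with other policies and rewards.

The rewards need not be individually large. Since the loss is summed over tasks, many tasks have the same effect.

**Corollary 2.** *Suppose $\Sigma$ is a multiple of $I$, the powers of $P$ are bounded, and the columns of $R$ are i.i.d. with second moment $I$. For any fixed $T,\tau>0$, almost surely $\sqrt d\,A_\infty\to I-\gamma P$ as $d\to\infty$.*

### 3.2 Targets that select the true model

With one-hot features, the expected $\lambda$-return replaces the target in (1) by

$$Y=S_\lambda\big(R+\gamma(1-\lambda)P\bar\Theta\big),\qquad S_\lambda=(I-\gamma\lambda P)^{-1}.$$

Every $\lambda\in[0,1]$ has the same fixed point $\Theta^*$. The case $\lambda=1$ is the Monte Carlo regression studied in [1].

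**Theorem 3.** *Take one-hot features, uniform state weights, $\gamma>0$ and $RR^\top=s^2I$. Fix $T,\tau>0$ and $\lambda\in[0,1]$. As $s\to\infty$,*

$$sA_\infty\to O_\lambda(I-\gamma P),\qquad O_\lambda=(S_\lambda S_\lambda^\top)^{-1/2}S_\lambda.$$

*The limit equals $I-\gamma P$ up to a rescaling of rows if and only if $\lambda=0$ or $P=P^\top$. For $\lambda=1$, it is the symmetric matrix $(M^\top M)^{1/2}$.*

On an asymmetric chain, the choice of target therefore decides whether the latent model is correct, although it has no effect on the final values.

### 3.3 The softmax parameterization

We now take the architecture of [1] and remove the target network, so that $\bar\Theta=\Theta$ at all times. Consider $k$ one-hot states with uniform weights and one goal task per state, so $R=sI$. Put $Q=\sigma(F)$. After absorbing the factor $1/k$ into time, semi-gradient TD is

$$\dot W=A^{-\top}(sI-M\Theta),\qquad \dot F_{ij}=\eta Q_{ij}\Big(C_{ij}-\sum_lQ_{il}C_{il}\Big),\qquad C=\dot W\Theta^\top. \tag{5}$$

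These updates do not descend a fixed loss, and TD with a nonlinear parameterization can diverge [17].

Call $P$ *vertex-transitive* if it commutes with a transitive group of permutations of the states. Every random walk on a finite group qualifies, including walks with drift on a torus. Let $J=\mathbf 1\mathbf 1^\top/k$ and $\Pi=I-J$.

**Theorem 4.** *Let $P$ be a vertex-transitive chain on $k\ge3$ states, and let $\gamma\in[0,1)$ and $\epsilon>0$. There is $s_0$ such that the following holds whenever $s\ge s_0$ and $1-1/s\le\eta<1$. The flow (5) from zero converges, $\Theta_\infty=\Theta^*$, and for some $c>0$,*

$$\Big\|\frac{I-Q_\infty}{c}-\big(I-\gamma P-(1-\gamma)J\big)\Big\|_F\le\epsilon,\qquad \Big\|\frac{W_\infty\Pi}{cs}-\Pi\Big\|_F\le\epsilon.$$

The learned chain is again a slowed copy of the true one. The true discount appears as a uniform restart with probability $1-\gamma$.

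For a walk on a group, the $k$ tasks are translates of one another. Equation (5) is then also the flow of a convolutional planner with a full-width kernel, trained on a *single* goal. With this weight sharing, one task suffices.

## 4 An illustrative domain

Let $P$ move one step clockwise around a ring of $k\ge3$ states. Take $\gamma>0$, uniform weights, $R=sI$ and the unnormalized model.

**TD and Monte Carlo.** By Theorem 3, TD learns clockwise steps as $s\to\infty$. Monte Carlo regression learns the symmetric circulant matrix with eigenvalues $|1-\gamma e^{i\omega}|$. As $\gamma\to1$, these tend to

$$2|\sin(\omega/2)|=\frac4\pi-\frac4\pi\sum_{j\ne0}\frac{e^{ij\omega}}{4j^2-1}.$$

That model jumps $j$ places in either direction at a rate proportional to $1/(4j^2-1)$. Both models fit every training value exactly.

**Equal values, opposite dynamics.** Consider a second environment with the counterclockwise chain $P^\top$ and rewards $R'=M^\top M^{-1}R$. Since $M$ is normal, $R'R'^\top=s^2I$. Its values are $M^{-\top}R'=M^{-1}R$, the same as before.

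Explicitly stored weights have the same limit in both environments, so no procedure applied to those weights alone can find the direction of motion. Under TD, $sA_\infty$ tends to $I-\gamma P$ in the first and to $I-\gamma P^\top$ in the second. The implicit parameters retain information that is absent from the function they represent.

## 5 Conclusion

Value equivalence leaves the latent transitions undetermined, but the dynamics of training need not. In the regimes above, the latent rewards become fixed early, and TD learning then has to express its remaining corrections through the transitions. This produces the true dynamics without a loss on transitions.

The results concern continuous-time training from zero, policy evaluation and a large reward scale. Theorem 2 needs at least as many tasks as features. Theorem 4 needs a transitive symmetry and gives no rate. We have not proved recovery for softmax models on arbitrary chains, for learned features, or for latent models that maximize over actions.

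# A Proofs

For the unnormalized model we may assume $d=k$. Indeed, write $R=R_0V^\top$ with $R_0=(RR^\top)^{1/2}$ and $V^\top V=I$. If $(A,W,\bar\Theta)$ solves (1)–(3) for $R_0$, then $(A,WV^\top,\bar\Theta V^\top)$ solves them for $R$. The same reduction applies to a constant target of rank $k$.

## A.1 Proof of Theorem 1

By (3), $\dot AA^\top+\dot WW^\top=\dot W(W-A\Theta)^\top=0$. Hence $AA^\top+WW^\top=I$. Multiplying by $A^{-1}$ and $A^{-\top}$ gives

$$A^{-1}A^{-\top}=I+\Theta\Theta^\top. \tag{6}$$

Also $\dot\Theta=A^{-1}(\dot W-\dot A\Theta)=A^{-1}\dot W(I+\Theta^\top\Theta)$, which yields (4). By (6), the solution continues as long as $\Theta$ and the target weights stay bounded.

Define $\mathcal E=\|\Sigma^{1/2}E\|_F/\sqrt\mu$. Then $\|E\|_F\le\mathcal E\le\sqrt\kappa\|E\|_F$ and $\|\Sigma E\|_F\ge\mu\mathcal E$. The following lemma controls the motion of the latent rewards.

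**Lemma 1.** *Let $d=k$ and let $Y$ be locally Lipschitz in time. At almost every time at which $\sigma_{\min}(\Theta)\ge m\ge0$,*

$$\|\dot W\|_F\ge(1+m^2)^{1/2}\mu\mathcal E,\qquad \dot{\mathcal E}\le-(1+m^2)^{3/2}\|\dot W\|_F+\sqrt\kappa\,\|\dot Y\|_F.$$

*Proof.* By (6), $\sigma_{\min}(A^{-\top})\ge(1+m^2)^{1/2}$. This gives the first inequality. Next,

$$\mu\mathcal E\dot{\mathcal E}=\langle\Sigma E,\dot\Theta-\dot Y\rangle=-\|\dot W\|_F^2-\|\dot W\Theta^\top\|_F^2-\langle\Sigma E,\dot Y\rangle.$$

Since $\Theta$ is square, the right side is at most $-(1+m^2)\|\dot W\|_F^2+\mu\mathcal E\sqrt\kappa\|\dot Y\|_F$. Apply the first inequality to one factor $\|\dot W\|_F$ and divide by $\mu\mathcal E$. On the set where $\mathcal E=0$, we have $\dot W=0$ and $\dot{\mathcal E}=0$ almost everywhere. ∎

Now let $Y$ be constant, and reduce to $Y=(YY^\top)^{1/2}$. Lemma 1 with $m=0$ gives $\mathcal E_t\le e^{-\mu t}\mathcal E_0$ and $\int_0^\infty\|\dot W\|_F\le\mathcal E_0$. Thus $\Theta\to Y$, the matrix $W$ converges, and $A=W\Theta^{-1}$ converges to some $G$. The reduction shows that $G$ depends only on $\Sigma$ and $YY^\top$. Equation (6) gives $G^\top G$.

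If $\Sigma$ and $Y$ commute, diagonalize them in a common orthonormal basis. In that basis (3) preserves diagonal matrices. The diagonal entries of $A$ start at $1$ and never vanish. So $G$ is positive definite, and $G=(I+YY^\top)^{-1/2}$. ∎

## A.2 Proof of Theorem 2

Note that $H\ge2\Lambda\ge2$. Put $\beta=s/(2H^2)$ and $m=s/(2H)$.

**Step 1: the delay.** On $[0,T]$ the target is $R$, and $\mathcal E_0\le\sqrt\kappa\chi s$. If $T\ge\ell/\mu$, then $\mathcal E_T\le e^{-\ell}\mathcal E_0\le\beta/2$.

In the commuting case, (4) splits into scalar equations $\dot\theta=\nu(1+\theta^2)^2(r-\theta)$, with $\nu\ge\mu$ and $r\ge s$. Each $\theta$ increases, and reaches $r/2$ within time

$$\frac{2}{\nu r}\int_0^\infty\frac{d\theta}{(1+\theta^2)^2}\le\frac2{\mu s}.$$

After that, Lemma 1 gives $\dot{\mathcal E}\le-\mu(s/2)^4\mathcal E$. So the second condition on $T$ also gives $\mathcal E_T\le\beta/2$.

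**Step 2: the path of the target.** For $t\ge T$, put $u=\tau(t-T)$ and $N_u=e^{-uM}$. In this step we index variables by $u$. Equation (2) reads $d\bar\Theta/du=R-M\bar\Theta+E$. Solving it gives

$$Y_u=f_u(P)R+\gamma\int_0^uPN_{u-v}E_v\,dv,\qquad f_u(z)=\frac{1-\gamma z\,e^{-u(1-\gamma z)}}{1-\gamma z}. \tag{7}$$

For a power series $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|f(P)\|\le\Lambda|f|_1$. Since $|e^{-u(1-\gamma z)}|_1=e^{-(1-\gamma)u}$,

$$\|N_u\|,\ \|PN_u\|\le\Lambda e^{-(1-\gamma)u},\qquad \|PMN_u\|\le2\Lambda e^{-(1-\gamma)u}.$$

A geometric series gives $|1/f_u|_1\le(1+\gamma)/(1-\gamma)$. Therefore

$$\sigma_{\min}(f_u(P)R)\ge s/H\qquad\text{for all }u\ge0. \tag{8}$$

Differentiating (7) gives

$$\frac{dY}{du}=\gamma PN_uR+\gamma PE_u-\gamma\int_0^uPMN_{u-v}E_v\,dv,$$

and hence

$$\Big\|\frac{dY}{du}\Big\|_F\le\Lambda\chi s\,e^{-(1-\gamma)u}+\Lambda\mathcal E_u+2\Lambda\int_0^ue^{-(1-\gamma)(u-v)}\mathcal E_v\,dv. \tag{9}$$

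**Step 3: the values stay far from singular.** Suppose $\mathcal E\le\beta$ on $[T,t]$. By (7) and (8), on this interval

$$\sigma_{\min}(\Theta)\ge s/H-H\beta/2-\beta\ge m.$$

By (9), $\|\dot Y\|_F\le\tau(H\chi s/2+3H\beta/2)\le\tau H\chi s$. Lemma 1 then gives

$$\dot{\mathcal E}\le-\mu m^4\mathcal E+\sqrt\kappa\,\tau H\chi s.$$

Our hypothesis implies $\mu m^4\beta=\mu s^5/(32H^6)\ge2\sqrt\kappa\,\tau H\chi s$. So the right side is negative whenever $\mathcal E>\beta/2$, and $\mathcal E$ never reaches $\beta$. It follows that $\Theta$ and $\bar\Theta$ stay bounded. The solution is global, and $\sigma_{\min}(\Theta)\ge m$ for all $t\ge T$.

**Step 4: the latent rewards barely move.** Put $B_t=\beta+\sqrt\kappa\int_T^t\|\dot Y\|_F$. Integrating Lemma 1 gives

$$\mu m^4\int_T^t\mathcal E\ \le\ m^3\int_T^t\|\dot W\|_F\ \le\ B_t. \tag{10}$$

Integrating (9) and using (10),

$$B_t\le\beta+\tfrac12\sqrt\kappa H\chi s+\frac{3\sqrt\kappa H\tau}{2\mu m^4}B_t.$$

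The last coefficient is at most $24/(64\chi H^2)<1/8$. Also $\beta\le\sqrt\kappa H\chi s/16$. Thus $B_t\le\sqrt\kappa H\chi s$ for every $t$, and

$$\int_T^\infty\|\dot W\|_F\le\frac{8\sqrt\kappa\,\chi H^4}{s^2}. \tag{11}$$

**Step 5: the limit.** By (11), $W$ converges. The function $\|\dot Y\|_F$ is integrable and $\dot{\mathcal E}\le-\mu m^4\mathcal E+\sqrt\kappa\|\dot Y\|_F$, so $\mathcal E\to0$. Equation (7) gives $Y\to M^{-1}R$. Hence $\Theta\to\Theta^*$ and $A\to W_\infty R^{-1}M$.

Compare with the flow whose target stays equal to $R$ forever. It agrees with ours until time $T$, and its latent rewards converge to $GR$ by Theorem 1. After time $T$ it satisfies $\mathcal E\le\beta$ and $\sigma_{\min}(\Theta)\ge s-\beta\ge m$. Lemma 1 therefore gives $\|W_T-GR\|_F\le\beta/m^3=4H/s^2$. Together with (11),

$$\|W_\infty-GR\|_F\le9\sqrt\kappa\,\chi H^4/s^2.$$

Since $G^\top G=(I+RR^\top)^{-1}$, we have $\sigma_{\min}(GR)=s/\sqrt{1+s^2}\ge1/\sqrt2$. The matrix $\Delta=(W_\infty-GR)(GR)^{-1}$ has all the stated properties. ∎

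## A.3 Proof of Corollaries 1 and 2

In Corollary 1, both $\Sigma$ and $RR^\top$ are diagonal. So $G=(I+RR^\top)^{-1/2}$ is positive diagonal, with condition number at most $\chi$.

Write $A_\infty=G(I+G^{-1}\Delta G)M$. Its $i$th row is a positive multiple of $(e_i+z)^\top M$, where $\|z\|_1\le\varepsilon':=\sqrt k\,\chi\varepsilon\le1/2$. Since $M\mathbf 1=(1-\gamma)\mathbf 1$, the $i$th row of $\tilde A-M$ is

$$\frac{(z-(z^\top\mathbf 1)e_i)^\top M}{1+z^\top\mathbf 1}.$$

Each row of $M$ has $\ell_1$ norm at most $2$, so this row has $\ell_1$ norm at most $8\varepsilon'$. Dividing by $\gamma$ proves the bound.

In Corollary 2, the strong law gives $RR^\top/d\to I$. Thus $s\to\infty$, $\chi\to\sqrt k$ and $\sqrt d\,G\to I$. The commuting case of Theorem 2 applies for all large $d$, and $\Delta\to0$. ∎

## A.4 Proof of Theorem 3

The $\lambda$-return has the form (1), with

$$R_\lambda=S_\lambda R,\qquad \gamma_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad P_\lambda=(1-\gamma\lambda)S_\lambda P.$$

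Here $P_\lambda$ is stochastic, $\gamma_\lambda\in[0,1)$ and $I-\gamma_\lambda P_\lambda=S_\lambda M$. Also $R_\lambda R_\lambda^\top=s^2S_\lambda S_\lambda^\top$, so the corresponding $\chi$ does not depend on $s$. The commuting case of Theorem 2 gives

$$sA_\infty=(I+O(s^{-2}))\,s\,(I+s^2S_\lambda S_\lambda^\top)^{-1/2}S_\lambda M\ \longrightarrow\ O_\lambda M.$$

The limit is a row rescaling of $M$ exactly when the orthogonal matrix $O_\lambda$ is diagonal. Both $S_\lambda$ and $(S_\lambda S_\lambda^\top)^{1/2}$ have positive diagonal entries, so a diagonal $O_\lambda$ must be $I$. This happens exactly when $S_\lambda$ is symmetric positive definite, that is, when $\lambda P$ is symmetric. For $\lambda=1$ we have $S_1=M^{-1}$, so $O_1M=(M^\top M)^{1/2}$. ∎

## A.5 Proof of Theorem 4

The proof follows a growth phase, in which the softmax saturates on self-loops, and then a phase with almost constant latent rewards. Related saturation effects in regression are studied in [18]. Constants may depend on $k$, $P$ and $\gamma$, but not on $s$ or $\eta$.

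**Step 1: symmetry.** Let $\mathcal A$ be the algebra of matrices that commute with the transitive group. It is closed under transposition, and (5) preserves $F,W\in\mathcal A$. Each element of $\mathcal A$ has a constant diagonal, and all its row and column sums are equal. In particular, it commutes with $J$.

The coefficient $\theta_J$ of $J$ in $\Theta$ satisfies

$$\dot\theta_J=\frac{s-(1-\gamma)\theta_J}{(1-\eta)^2},$$

so it converges to the correct value. It contributes only a multiple of $J$ to $C$, which does not affect $\dot F$.

We therefore discard this component and work in $\mathcal A_0=\mathcal A\Pi$. The identity of this algebra is $\Pi$, and inverses are taken on $\mathbf 1^\perp$. On that space, $A$ is invertible even when $\eta=1$, because $Q$ has positive entries.

For an array $y=(y_{ij})_{i\ne j}$, let $L(y)$ be the matrix with off-diagonal entries $-y_{ij}$ and zero row sums. Then

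$$M\Pi=L(y^*),\qquad y^*_{ij}=\gamma P_{ij}+(1-\gamma)/k>0.$$

**Step 2: the growth phase.** The row sums of $F$ remain zero. Let $\bar f$ be the mean off-diagonal entry of $F$, and define

$$g=F_{ii}-\bar f=-k\bar f,\qquad X_{ij}=F_{ij}-\bar f\ \ (i\ne j),\qquad X_{ii}=0.$$

Write $W=w\Pi+Z$ with $\operatorname{tr}Z=0$. Both $X$ and $Z$ have zero diagonal and zero row and column sums. Put

$$p=Q_{ii},\qquad a=\eta kpe^{-g},\qquad \xi=\|X\|_F+\|Z\|_F,\qquad \vartheta=we^g/s,\qquad \omega=\xi^2+\vartheta.$$

In the time variable $st$, the system depends smoothly on $(1/s,\eta)$, including at $(0,1)$. At $(0,1)$ it is invariant under all permutations, so $X=Z=0$. It then reduces to $w'=1/a$ and $g'=wp/a$, where $a\le1$ and $p\ge1/k$.

This solution crosses $g_0=\max\{5,\log(3k)\}$ in finite time and with positive speed. At the crossing, $p\ge3/4$ and $w^2\ge2g_0$. By smooth dependence, for large $s$ the actual flow reaches $g=g_0$ with $w>2$, $\xi=O(1/s)$ and $\vartheta$ of order exactly $1/s$.

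Now consider the region $g\ge g_0$, $w\ge2$, $\xi\le\rho_0$, $\vartheta\le\rho_0$. Take the constant $\rho_0$ small enough that $p\ge2/3$ there. For $i\ne j$ we have $Q_{ij}=pe^{-g}e^{X_{ij}}$. Also $(1-\eta)/a\le1/(as)=O(\vartheta)$. Hence

$$A=a\big(\Pi-X/k+O(\omega)\big),\qquad \Theta=\frac wa\big(\Pi+X/k+Z/w+O(\omega)\big).$$

In particular $\Theta/s=O(\vartheta)$. Substituting in (5) gives

$$\dot W=\frac sa\big(\Pi+X^\top/k+O(\omega)\big),\qquad C=\frac{sw}{a^2}\big(\Pi+B+O(\omega)\big),\qquad B=\frac{2X^\top}k+\frac{Z^\top}w.$$

The matrix $B$ has zero diagonal and zero row sums, so $\sum_lQ_{il}B_{il}=O(\xi^2)$. Also $\sum_lQ_{il}\Pi_{il}=p-1/k$. Thus, for $i\ne j$,

$$\dot F_{ij}=\frac{sw}{ka}\big(-p-pX_{ij}+B_{ij}+O(\omega)\big),\qquad \dot g=\frac{sw}a\big(p+O(\omega)\big).$$

For small $\rho_0$, the speed $\dot g$ is bounded below by a positive number. Using $g$ as time,

$$\frac{dX}{dg}=-\frac Xk+\frac B{kp}+O(\omega),\qquad \frac{dZ}{dg}=\frac{X^\top}{kpw}+O(\omega),\qquad w\frac{dw}{dg}=\frac1p+O(\omega)\in[\tfrac12,2].$$

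Since $kp\ge2$ and $w\ge2$, these equations give $d\xi/dg\le\xi/4+K(\xi^2+\vartheta)$ for a constant $K$. Shrink $\rho_0$ so that $K\rho_0\le1/4$. Since $w$ increases, $d\vartheta/dg\ge\vartheta$. Therefore

$$\frac d{dg}\frac\xi\vartheta\le-\frac12\,\frac\xi\vartheta+K.$$

The ratio $\xi/\vartheta$ is $O(1)$ at $g_0$, so it stays below a constant $K'\ge1$. Put $\rho=\rho_0/(2K')$. The flow stays in the region until a finite time $t_1$ at which $\vartheta=\rho$.

Let $w_1,g_1$ be the values at $t_1$. Then $w_1e^{g_1}=\rho s$, and $w_1^2-w(g_0)^2$ lies between $g_1-g_0$ and $4(g_1-g_0)$. As $s\to\infty$, it follows that

$$g_1\to\infty,\qquad w_1\to\infty,\qquad c:=w_1/s=\rho e^{-g_1}\to0.$$

**Step 3: rescaling.** For $t\ge t_1$, let a prime denote the derivative in $s^2(t-t_1)$. Define

$$y_{ij}=\frac{e^{F_{ij}-F_{ii}}}{c},\qquad \hat W=\frac W{w_1},\qquad \hat A=\frac Ac=\frac{1-\eta}{c}\Pi+\eta pL(y),\qquad \hat\Theta=\frac\Theta s=\hat A^{-1}\hat W.$$

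Here $p=(1+c\sum_jy_{ij})^{-1}$. Put

$$\delta=\Pi-M\hat\Theta,\qquad U=\hat A^{-\top}\delta,\qquad b_{ij}=(U\hat\Theta^\top)_{ij}-(U\hat\Theta^\top)_{ii}.$$

Then (5) is exactly

$$\hat W'=\frac U{w_1^2},\qquad F_{ij}'=\eta p\,y_{ij}\Big(b_{ij}-pc\sum_ly_{il}b_{il}\Big)\ \ (i\ne j),\qquad F_{ii}'=-\sum_{j\ne i}F_{ij}'. \tag{12}$$

This system is smooth in $(y,\hat W)$ and in the parameters

$$\zeta=\big(c,\ 1/w_1,\ 1-\eta,\ (1-\eta)/c\big).$$

Since $(1-\eta)/c\le1/w_1$, we have $\zeta\to0$ as $s\to\infty$. At $t_1$, the array $y_{ij}=e^{X_{ij}}/\rho$ lies in a fixed compact set of positive arrays, and $\hat W=\Pi+Z/w_1\to\Pi$.

**Step 4: the limiting system converges globally.** Take $\zeta=0$ and $\hat W=\Pi$. Fix a row $i$ and drop its index, so that $j$ and $l$ range over the other states. Equation (12) becomes

$$(\log y_j)'=y_jb_j+\sum_ly_lb_l.$$

Define $q_0=(\prod_jy_j)^{1/k}$ and $q_j=q_0/y_j$. Then

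$$q_0\prod_jq_j=1,\qquad q_0'=q_0\sum_ly_lb_l,\qquad q_j'=-q_0b_j.$$

Consider $\mathcal V=q_0+\sum_jy_j^*q_j$. Its sublevel sets are compact, because every $y_j^*$ is positive and the product of the $q$'s is one. Its derivative is $q_0\sum_j(y_j-y_j^*)b_j$. By transitivity, every row gives the same value, so

$$\mathcal V'=-\frac{q_0}k\big\langle(L(y)-L(y^*))\hat\Theta,\ U\big\rangle.$$

Now $(L(y)-L(y^*))\hat\Theta=\Pi-M\hat\Theta=\delta=L(y)^\top U$. The array $y$ has equal row and column sums. Writing $U_i$ for the rows of $U$, we obtain

$$\mathcal V'=-\frac{q_0}{2k}\sum_{i\ne j}y_{ij}\|U_i-U_j\|^2.$$

The columns of $U$ sum to zero, so this vanishes only when $U=0$. That means $\delta=0$, and hence $y=y^*$. Thus $y^*$ is globally asymptotically stable, and it attracts compact sets uniformly.

By continuous dependence over a fixed time interval, for all large $s$ the solution of (12) enters any prescribed neighborhood of $(y^*,\Pi)$.

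**Step 5: the actual system converges nearby.** Put $D=\hat\Theta-M^{-1}\Pi$, so that $\delta=-MD$. The velocities in (12) are linear in $\delta$. Hence $D'=-\mathcal K(MD)$, for a linear operator $\mathcal K$ on $\mathcal A_0$ that depends continuously on $(y,\hat W,\zeta)$.

At $(y^*,\Pi,0)$ this operator is $\mathcal K_*=\mathcal J\mathcal J^*$, where $\mathcal J:\mathcal A\to\mathcal A_0$ is the differential of $F\mapsto L(y)^{-1}$. Every element of $\mathcal A_0$ equals $L(h)$ for some invariant real array $h$. So $\mathcal J$ is onto, and $\mathcal K_*$ is positive definite.

Since $P$ is doubly stochastic, $\langle D,MD\rangle\ge(1-\gamma)\|D\|_F^2$. On a fixed neighborhood of $(y^*,\Pi,0)$, it follows that

$$\langle D,\mathcal K_*^{-1}D\rangle'\le-(1-\gamma)\|D\|_F^2.$$

In that neighborhood, $D$ decays at a uniform exponential rate, and the speed of $(y,\hat W)$ is $O(\|D\|_F)$. The remaining path length is therefore at most a constant times the current value of $\|D\|_F$.

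A trajectory that comes close enough to $(y^*,\Pi)$ thus never leaves the neighborhood. It converges, with $D\to0$, to a point as close to $(y^*,\Pi)$ as we wish. By Step 4 this applies for all large $s$. The logits converge too, since they are determined by $y$ and their zero row sums.

Finally, $(I-Q)/c=pL(y)$, and $p\to1$ as $s\to\infty$. Also $L(y^*)=I-\gamma P-(1-\gamma)J$ and $\hat W=W\Pi/(cs)$. This gives both bounds. ∎
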